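# The Cost of Linear Indices in Propositional Schemata

Claude

*Autonomous unpublished manuscript*

## Abstract

The atoms of Condoluci's propositional schemata carry indices $\alpha\times n+\beta$. We ask how the coefficients $\alpha$, which we call *slopes*, affect the length of cut-free proofs of the $N$-th instance. Shared subproofs are counted once.

Let $\Sigma$ be a nonempty finite set of integers $\ge 2$ with least element $a$, and put

$$W_\Sigma(N)=\min_{q\ge1}\Big(q\ln N+N\max_{b\in\Sigma}\|q\log_a b\|\Big),$$

where $q$ is an integer and $\|\cdot\|$ is the distance to the nearest integer. The instances of every valid sequent schema with slopes in $\Sigma\cup\{0,1\}$ have cut-free proofs of length $2^{O(W_\Sigma(N))}$. Some such schema needs length $2^{\Omega(W_\Sigma(N))}$ for all large $N$, even when atomic cuts are allowed. The same bounds hold for resolution refutations of clause set term schemata without $\otimes$.

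So the instances of a valid schema always have subexponential cut-free proofs, and the worst case is polynomial exactly when the members of $\Sigma$ are powers of one integer. For $\Sigma=\{2,3\}$, the shortest proofs of one explicit schema determine the irrationality exponent of $\log_2 3$.

## Introduction

This paper determines the worst-case length of cut-free proofs for instances of propositional schemata. We begin with the objects and the question, then describe the answer and its relation to earlier work.

A **propositional schema**, in the sense of Condoluci [Con16], describes one formula for each value $N$ of a parameter $n$. An example is

$$\bigwedge_{i=0}^{n}\big(P(i)\supset P(2i)\vee P(3i+1)\big).$$

Its **slopes** are the coefficients $1,2,3$ in the indices.

Condoluci's version of **Ceres** refutes a clause set schema by weakening it to a *top clause set*, which contains all sign patterns of its atoms. This works for all slopes, but on $\Theta(N)$ atoms it takes $2^{\Theta(N)}$ steps. Ceres is meant to produce proofs with only atomic cuts, so it is natural to ask:

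> Does any valid sequent schema need proofs with atomic cuts that long? What is the true cost of a given set of slopes?

The first answer is no. The second is $2^{\Theta(W_\Sigma(N))}$ in the worst case, for every $\Sigma$ and all large $N$ (Theorems 2 and 4). Let the **rank** of $\Sigma$ be the rank of the multiplicative group that it generates. Estimating $W_\Sigma$ gives the following table. The upper bounds hold for every valid schema, and the lower bounds for suitable ones.

| Slopes | Upper bound | Lower bound, with atomic cuts |
|---|---|---|
| rank 1 | $N^{O(1)}$ | any prescribed power of $N$ |
| rank 2 | $2^{O(\sqrt{N\ln N})}$ | $2^{\Omega(\sqrt{N\ln N})}$ for infinitely many $N$ |
| rank $r\ge3$ | $2^{O(N^{1-1/r}(\ln N)^{1/r})}$ | $2^{\Omega(N^{1-2/r-\varepsilon})}$ for suitable sets of $r$ slopes |

These results concern proofs of individual instances, with sharing. We do not claim that our short proofs form a proof schema, or that our hard sequents have one.

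Earlier work treats slopes as a matter of **decidability**. Aravantinos, Caferra and Peltier [ACP11] decide satisfiability for bound-linear schemata, where iteration variables have coefficient $0$ or $\pm1$, and show that slight extensions are undecidable. Aravantinos and Peltier [AP11] construct refutation schemata for regular schemata, whose slopes are $0$ and $1$. Schematic Ceres originates in [DLRW13]. We know of no earlier bounds on proof length in terms of slopes.

The main step is to find, up to a constant factor, the smallest **balanced edge boundary** of the graph joining each $i\le N$ to $i-1$ and to $\lfloor i/b\rfloor$ for $b\in\Sigma$. Two earlier results are close to this. Klawe [Kla84] showed that finitely many one-dimensional linear maps modulo $N$ do not define expanders. Alecu et al. [ALQ+22] showed, by a number-theoretic argument, that unions of balanced binary and ternary trees have unbounded treewidth. Neither result gives the order of growth needed here. The passage from graphs to lower bounds uses standard methods, credited in Chapter 4.

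The remaining text is arranged in seven chapters:

- Chapter 1 fixes the definitions.
- Chapter 2 proves the two combinatorial results on which the rest depends.
- Chapter 3 constructs short proofs.
- Chapter 4 constructs schemata for which they are optimal.
- Chapter 5 estimates $W_\Sigma$.
- Chapter 6 works out the slopes $2$ and $3$.
- Chapter 7 concludes.

# Chapter 1. Preliminaries

In this chapter we recall the language of [Con16], fix the measure of proof length, and introduce $W_\Sigma$.

## 1.1 Schemata

**Definition 1** (Propositional schema). Propositional schemata are built with $\neg,\wedge,\vee,\supset$ from *atom schemata* $P(\alpha n+\beta)$ and *defined atoms* $\mathbf P(\alpha n+\beta)$, where $\alpha,\beta\in\mathbb N$. Each defined symbol has a specification

$$\mathbf P(0)\equiv F_{\rm base},\qquad \mathbf P(n+1)\equiv F_{\rm rec}.$$

Here $F_{\rm base}$ is a propositional formula. The schema $F_{\rm rec}$ may contain $\mathbf P(n)$, and earlier defined symbols with any arguments $\alpha n+\beta$. The formula $F{\downarrow}N$ results from setting $n=N$ and unfolding all definitions.

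A *sequent schema* $S$ is a sequent of propositional schemata. It is *valid* if every $S{\downarrow}N$ is valid. A *clause schema* is a sequent of atom schemata.

**Definition 2** (Additive term schema). Clause set term schemata are built from clause schemata by union $\oplus$, product $\otimes$, and recursive specifications as above, which may be mutual [Con16, Definition 63]. We write $|T{\downarrow}N|$ for the clause set of the $N$-th instance. We call $T$ *additive* if $\otimes$ occurs neither in $T$ nor in its specifications.

**Definition 3** (Slopes). The *slopes* of a schema are the coefficients $\alpha$ in it and in the specifications on which it depends. Throughout, $\Sigma$ is a nonempty finite set of integers $\ge2$. A *$\Sigma$-schema* has all its slopes in $\Sigma\cup\{0,1\}$.

A number is *admissible* if it is $0$ or a product of members of $\Sigma$, with repetitions allowed. The empty product $1$ is admissible.

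## 1.2 Length of Proofs

We use propositional **LK** with atomic initial sequents [Con16, Definitions 14 and 15].

**Definition 4** (Length). A proof is a sequence of sequents, each of which is initial or follows from earlier ones by one inference. Its *length* is the number of sequents. Resolution refutations are measured in the same way, with clauses regarded as sets of literals.

Constants in $O,\Omega,\Theta$ may depend on $\Sigma$ and on the schema, but not on $N$.

## 1.3 The Profile of a Set of Slopes

**Definition 5** (Profile). Let $a=\min\Sigma$, $\theta_b=\log_ab$, and $d(q)=\max_{b\in\Sigma}\|q\theta_b\|$. For $N\ge3$, the *profile* of $\Sigma$ is

$$W(N)=W_\Sigma(N)=\min_{q\in\mathbb Z,\ q\ge1}\big(q\ln N+N\,d(q)\big).$$

The profile is nondecreasing and at least $\ln N$. Also $W(cN)=O(W(N))$ for each fixed $c$. The rank of $\Sigma$ equals the dimension of the $\mathbb Q$-span of the $\theta_b$, which contains $\theta_a=1$.

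**Proposition 1.** If $\Sigma$ has rank $r$, then $W(N)=O(N^{1-1/r}(\ln N)^{1/r})$.

*Proof.* Take a basis $1,\xi_1,\dots,\xi_{r-1}$ of the span. Let $e\ge1$ be an integer such that each $e\theta_b$ is an integer combination of the basis. If $r=1$, then $d(e)=0$.

Otherwise put $H=\lceil(N/\ln N)^{1/r}\rceil$. Dirichlet's theorem gives $1\le q\le H^{r-1}$ with $\|q\xi_i\|\le1/H$ for all $i$. Then $d(eq)=O(1/H)$, so $W(N)=O(H^{r-1}\ln N+N/H)$. □

# Chapter 2. The Geometry of Indices

In this chapter we show that the profile measures how well the indices $0,\dots,N$ can be separated. Section 2.1 serves the upper bounds, and Section 2.2 the lower bounds.

## 2.1 The Logarithmic Order

On a logarithmic scale, multiplication by $b$ is translation by $\theta_b$. If we wind this scale around a circle $q$ times per unit, each of these translations moves a point by at most $d(q)$. We order the indices by their position on that circle.

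**Lemma 1** (Ordering). Let $\mathcal A$ be a finite set of atom schemata with admissible slopes. For each $N\ge3$ there is a linear order on $\{0,\dots,N\}$ such that, for every initial segment $I$:

1. only $O(W(N))$ numbers $m<N$ precede $m+1$;
2. only $O(W(N))$ numbers $m\ge1$ satisfy $m\in I$ and $m-1\notin I$;
3. only $O(W(N))$ atoms belong both to some $\mathcal A{\downarrow}m$ with $m\in I$ and to some $\mathcal A{\downarrow}m'$ with $m'\in\{0,\dots,N\}\setminus I$.

The constants depend only on $\mathcal A$ and $\Sigma$.

*Proof.* Let $q$ attain the minimum in Definition 5, and let $\phi(m)$ be the fractional part of $q\log_a(m+1)$. Order the numbers by decreasing $\phi$, breaking ties arbitrarily.

If $m$ precedes $m+1$, then the integer part of $q\log_a(m+1)$ increases when $m$ is replaced by $m+1$. This happens at most $q\log_a(N+1)$ times, which proves (1).

Split $I$ into maximal intervals of consecutive integers. Each ends at $N$ or at a number counted in (1). This proves (2).

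For (3), discard the boundedly many atoms that come from slope $0$. Any other atom in question gives an equation $sm+\beta=s'm'+\beta'$, where $m\in I$, $m'\notin I$, and $s,s'\ge1$ are slopes of $\mathcal A$. The positive integers $s(m+1)$ and $s'(m'+1)$ differ by $O(1)$, so their logarithms differ by $O(1/(m+1))$. Since $s$ and $s'$ are admissible, $\|q\log_as\|$ and $\|q\log_as'\|$ are $O(d(q))$. Hence, for a constant $c$,

$$\|\phi(m)-\phi(m')\|\le\delta_m:=c\Big(d(q)+\frac q{m+1}\Big).$$

Put $t=\min_I\phi$. As $\phi(m')\le t\le\phi(m)$, we have $\|\phi(m)-t\|\le\delta_m$ or $\|\phi(m)\|\le\delta_m$. Each $m$ accounts for at most $|\mathcal A|$ atoms. So it suffices to count, for an arbitrary real $t$, the $m\le N$ with $\|\phi(m)-t\|\le\delta_m$.

Consider $x=m+1\in[a^j,a^{j+1})$ and put $\delta=\min\{1/2,\ c(d(q)+qa^{-j})\}$. On this range, $q\log_ax$ increases by $q$ and has derivative at least $q/(a^{j+1}\ln a)$. The condition $\|q\log_ax-t\|\le\delta$ therefore defines at most $q+2$ intervals, each of length $O(\delta a^j/q)$. They contain

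$$O(q+\delta a^j)=O(q+d(q)a^j)$$

integers. Summing over $j\le\log_a(N+1)$ gives $O(q\ln N+Nd(q))$. □

## 2.2 Index Graphs

**Definition 6** (Index graph). The multigraph $G_N$ has vertices $0,\dots,N$. For $1\le i\le N$ it has the edges

$$e_{1,i}=\{i-1,i\},\qquad e_{b,i}=\{\lfloor i/b\rfloor,i\}\quad(b\in\Sigma).$$

Put $M=N+1$. A vertex set $U$ is *balanced* if $M/4\le|U|\le3M/4$. Let $\partial(N)$ be the least number of edges leaving a balanced set.

**Theorem 1.** $\partial(N)=\Theta(W(N))$ as $N\to\infty$.

*Proof.* For the upper bound, apply Lemma 1 to the atom schemata $P_1(n)$, $P_1(n+1)$, $P_b(n)$ and $P_b(bn+c)$, where $b\in\Sigma$ and $0\le c<b$. The atom $P_b(i)$ lies in $\mathcal A{\downarrow}v$ for both ends $v$ of $e_{b,i}$, also when $b=1$. So $O(W(N))$ edges leave a balanced initial segment.

For the lower bound, let $U$ be balanced, with $B$ edges leaving it. Since $G_N$ is connected, $B\ge1$. We must find $q\ge1$ with $q\ln N+Nd(q)=O(B)$.

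By Proposition 1 there is $\delta>0$ with $W(N)\le M^{1-2\delta}$ for large $N$. We may therefore assume $B\le M^{1-2\delta}$. Put $\eta=2B/M\le2M^{-2\delta}$.

*Step 1: the logarithmic scale.* Let $f(x)=1_U(\lfloor x\rfloor)$ for $0\le x<M$. The edges $e_{1,i}$ show that $f$ has at most $B$ jumps. Since $\lfloor x/b\rfloor=\lfloor\lfloor x\rfloor/b\rfloor$, the edges $e_{b,i}$ give $\int_0^M|f(x)-f(x/b)|\,dx\le B$. For $g(u)=f(Ma^{-u})$, $u>0$, this implies

$$\int_0^\infty|g(u)-g(u+\theta_b)|\,a^{-u}\,du\le\eta\qquad(b\in\Sigma).\tag{2.1}$$

Let $h_j$ be the $1$-periodic function that agrees with $g$ on $(j,j+1]$, and put $h=h_0$. Write $\|\cdot\|_1$ for the $L^1$ norm over one period. Taking $b=a$ in (2.1) gives $\|h_{j+1}-h_j\|_1\le a^{j+1}\eta$, so

$$\|h_j-h\|_1\le2a^j\eta.\tag{2.2}$$

*Step 2: $h$ is far from constant.* Let $p=\int_0^1h$. By (2.2),

$$\frac14\le\frac{|U|}M=\ln a\int_0^\infty g(u)a^{-u}\,du\le\ln a\sum_{j\ge0}a^{-j}\big(p+\min\{1,2a^j\eta\}\big).$$

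The right side is at most $2p\ln a+o(1)$, because $\eta\le 2M^{-2\delta}\to0$. The same argument applies to the complement of $U$ and $1-p$. For large $N$, both $p$ and $1-p$ are thus at least $1/(10\ln a)$.

As $h$ takes only the values $0$ and $1$, its Fourier coefficients satisfy

$$\sum_{q\ne0}|\hat h(q)|^2=p(1-p)\ge(|\Sigma|+3)\gamma\tag{2.3}$$

for a constant $\gamma>0$ that depends only on $\Sigma$.

*Step 3: translations that nearly preserve $h$.* The function $D(t)=\|h(\cdot+t)-h\|_1$ is subadditive. By (2.1) and (2.2), there is a constant $c_1$ such that, for $b\in\Sigma$,

$$D(\theta_b)\le\int_0^1|g(u)-g(u+\theta_b)|\,du+\int_{\theta_b}^{\theta_b+1}|g-h|\le c_1\eta.\tag{2.4}$$

Now put $J=\lfloor\delta\log_aM\rfloor$. For some $0\le j<J$, the function $g$ has at most $B/J$ jumps inside $(j,j+1)$. Making it periodic adds at most one jump, and adds none if there were none. So $h_j$ has at most $2B/J$ jumps per period, and $\|h_j(\cdot+t)-h_j\|_1\le2Bt/J$ for $t\ge0$. With (2.2) this gives

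$$D(t)\le\frac{2Bt}J+4a^J\eta\le\frac{2Bt}J+8M^{-\delta}.\tag{2.5}$$

*Step 4: finding $q$.* We use a standard averaging argument. Since $h$ is $\{0,1\}$-valued, Parseval's identity gives

$$D(t)=\sum_{q\ne0}|\hat h(q)|^2\,(2-2\cos2\pi qt).\tag{2.6}$$

Put $Q=2B/(\gamma J)$. For large $N$, (2.5) gives $D(t)\le2\gamma$ on $[0,1/Q]$. If $|q|>Q$, the mean of $\cos2\pi qt$ on this interval is below $1/2$. Averaging (2.6), we obtain

$$\sum_{|q|>Q}|\hat h(q)|^2\le2\gamma.$$

Put $K=\lceil\gamma/(c_1\eta)\rceil$. By (2.4) and subadditivity, $D(m\theta_b)\le\gamma$ for the integers $0\le m<K$. If $\|q\theta_b\|>1/K$, the mean of $\cos2\pi qm\theta_b$ over these $m$ is at most $1/(2K\|q\theta_b\|)<1/2$. Averaging (2.6) again, we obtain, for each $b\in\Sigma$,

$$\sum_{q:\ \|q\theta_b\|>1/K}|\hat h(q)|^2\le\gamma.$$

These $|\Sigma|+1$ sums total at most $(|\Sigma|+2)\gamma$. By (2.3), some $q\ne0$ appears in none of them, and we may take it positive. Then $q\le Q=O(B/\ln N)$ and $d(q)\le1/K=O(B/N)$. Hence $W(N)=O(B)$. □

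# Chapter 3. Short Cut-Free Proofs

In this chapter we turn the order of Lemma 1 into proofs. The difficulty is that a cut-free proof must unfold a definition from $N$ downwards, whereas the logarithmic order jumps back and forth. We first divide an instance into layers, and then give a proof search that copes with the jumps.

## 3.1 Layers

**Lemma 2** (Layers). Let $S$ be a sequent $\Sigma$-schema. There are a finite set $\mathcal F$ of schemata containing the formulas of $S$, and a finite set $\mathcal A$ of atom schemata with admissible slopes, with the following property. For each $F\in\mathcal F$ there is a Boolean expression $B_F$ with leaves in $\mathcal F\cup\mathcal A$ such that, for all $m$, the formulas $F{\downarrow}(m+1)$ and $B_F{\downarrow}m$ are identical.

*Proof.* Call a pair $(\mathcal F,\mathcal A)$ with this property *closed*. Finite unions of closed pairs are closed. Consider schemata $F$ over the defined symbols of $S$ in which all displayed slopes are admissible. We show that each lies in the first component of a closed pair. We use induction on the latest defined symbol in $F$, and then on the structure of $F$.

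- If $F=P(sn+\beta)$, take $B_F=P(sn+s+\beta)$ and put it in $\mathcal A$.
- If $F$ is compound, unite the pairs of its immediate subformulas and add $F$. Form $B_F$ from their expressions with the main connective of $F$.
- If $F=\mathbf P(sn+\beta)$, unfold $\mathbf P(sn+\beta+s)$ exactly $s$ times to obtain $B_F$. Apart from $F$ itself, its leaves arise from atom schemata and earlier defined atoms of $F_{\rm rec}$ by substitutions $n\mapsto sn+\beta+j$ with $0\le j<s$. Their slopes are admissible. Unite the closed pairs of these leaves and add $F$. □

## 3.2 Proof Search with Checkpoints

We regard a sequent as a set of *signed formulas*, the sign being "left" or "right". An assignment *falsifies* such a set if it makes all left formulas true and all right formulas false.

To *expand* a compound signed formula is to keep it and add its immediate subformulas according to the usual tableau rule. This yields one or two premises. An assignment that falsifies the formulas added in one premise falsifies the expanded formula.

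The original sequent follows from the premises without cut. Including weakenings, contractions and exchanges, this takes a number of inferences polynomial in the number of formulas. We bound length by counting the states of a search, as in Pudlák's view of proofs as games [Pud00].

**Theorem 2** (Upper bound). Let $S$ be a sequent $\Sigma$-schema. Whenever $S{\downarrow}N$ is valid, it has a cut-free proof of length $2^{O(W(N))}$.

*Proof.* To simplify indices we treat $S{\downarrow}(N+1)$. Take $\mathcal F,\mathcal A$ from Lemma 2. Add the atoms of $\mathcal F{\downarrow}0$ to $\mathcal A$, as schemata of slope $0$. Order $\{0,\dots,N\}$ by Lemma 1. Call $m$ a *checkpoint* if $m=N$ or $m$ precedes $m+1$.

The search keeps a set $L$ of signed atoms and registers $X_0,\dots,X_N$. The register $X_m$ holds signed members of $\mathcal F{\downarrow}(m+1)$. Initially $X_N=S{\downarrow}(N+1)$ and everything else is empty. The current sequent consists of $L$, all registers, and the formulas produced during the current visit. Forgetting a formula corresponds to a weakening.

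A *sweep* visits the numbers in the chosen order. The visit to $m$ has four steps.

1. Expand the members of $X_m$ down to the leaves of their expressions $B_F$. If $m=0$, continue down to atoms. On each branch, the leaves reached form a set $Y$ of signed members of $\mathcal F{\downarrow}m$ and a set $L_m$ of signed members of $\mathcal A{\downarrow}m$. We take $Y=\emptyset$ if $m=0$. Every assignment that falsifies $Y\cup L_m$ falsifies $X_m$.
2. Add $L_m$ to $L$. If $L$ contains an atom with both signs, *stop*: the sequent follows from an initial sequent.
3. If $m-1$ is a checkpoint and $Y\not\subseteq X_{m-1}$, add $Y$ to $X_{m-1}$. Then empty $L$ and all registers of non-checkpoints, and *restart* with a new sweep.
4. Otherwise, if $m\ge1$ and $m-1$ is not a checkpoint, set $X_{m-1}:=Y$. Empty $X_m$ unless $m$ is a checkpoint. Keep in $L$ only atoms that lie in $\mathcal A{\downarrow}m'$ for some unvisited $m'$.

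*No sweep is completed.* Suppose that one is. Then the set $Y$ produced at each $m\ge1$ is contained in the value that $X_{m-1}$ has when $m-1$ is visited. If $m-1$ is a checkpoint, this holds because there was no restart and its register is constant during the sweep. If it is not, then $m-1$ is visited after $m$, and step 4 applies.

An atom stays in $L$ until the last visit that can produce it. So $\bigcup_mL_m$ contains no atom with both signs, and some assignment falsifies it. By induction on $m$ in the natural order, this assignment falsifies the value of each $X_m$ at its visit. In particular it falsifies $X_N=S{\downarrow}(N+1)$, which is valid. This is a contradiction.

*Every branch stops.* Each restart strictly enlarges the register of a checkpoint. These registers have bounded size and never shrink, so a branch has only finitely many restarts.

*There are few states.* Consider the beginning of a visit to $m$, and let $I$ be the set of predecessors of $m$ in the order. A nonempty register belongs to a checkpoint, or is $X_{m'-1}$ with $m'\in I$ and $m'-1\notin I$. The atoms of $L$ are among those in Lemma 1(3).

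By Lemma 1, the state is therefore described by $O(W(N))$ items, whose list depends only on $m$. Each item has boundedly many possible values. A visit passes through boundedly many intermediate states. In total there are at most $(N+1)2^{O(W(N))}$ states, each with a sequent of $O(W(N))$ formulas.

The continuation of the search depends only on the state, so we may identify equal states. The resulting graph is acyclic, because every branch stops. Read from its sinks to its root, it gives a cut-free proof of length $(N+1)2^{O(W(N))}W(N)^{O(1)}$. This is $2^{O(W(N))}$, since $W(N)\ge\ln N$. □

*Remark.* If all slopes are $0$ or $1$, the order $N,N-1,\dots,0$ satisfies Lemma 1 with $O(1)$ in place of $O(W(N))$. The proofs then have length $O(N)$.

## 3.3 Resolution Refutations

For clause sets, the elimination procedure of Davis and Putnam [DP60] is enough.

**Theorem 3.** Let $T$ be an additive term $\Sigma$-schema. Whenever $|T{\downarrow}N|$ is unsatisfiable, it has a resolution refutation of length $2^{O(W(N))}$.

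*Proof.* Recursive calls decrease their argument, and calls to earlier symbols are nested to bounded depth. So every clause of $|T{\downarrow}N|$ has the form $C{\downarrow}m$, where $m\le cN$ for a fixed integer $c$, and $C$ belongs to a fixed finite set of clause schemata. Assign one such $m$ to each clause. Apply Lemma 1 to $\{0,\dots,cN\}$ and the set $\mathcal A$ of atom schemata of these $C$.

Visit the numbers in order. At $m$, add the clauses assigned to $m$. Then eliminate each atom that lies in no later $\mathcal A{\downarrow}m'$: replace the clauses containing it by all resolvents on it. Tautologies are discarded throughout.

The current clauses together with those not yet added remain unsatisfiable, so the empty clause is eventually derived. By Lemma 1(3), each visit involves $O(W(N))$ atoms, and hence $2^{O(W(N))}$ clauses. There are $O(N)$ visits. □

*Remark.* Additivity is needed. With $\otimes$ one can define the top clause set on $P(0),\dots,P(N)$, and a refutation must use all of its $2^{N+1}$ clauses [Con16, Section 4.1]. Theorem 2 needs no such restriction.

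# Chapter 4. Hard Schemata

In this chapter we express Tseitin's parity contradictions [Tse68] on $G_N$ as schemata. Urquhart [Urq87] proved such formulas hard on expanders. We use the boundary argument of Ben-Sasson and Wigderson [BW01], together with the doubling of variables due to Alekhnovich and Razborov (see [Ben09]).

## 4.1 Parity Schemata

The body of a recursive definition cannot refer to the final value $N$. We therefore use a symbol $R$ to mark the indices beyond $N$.

**Definition 7** (Parity schema). Fix $k\ge1$. Take symbols $P_{b,j}$ for $b\in\Sigma\cup\{1\}$ and $1\le j\le2k$. Write $E_b(i)=\sum_jP_{b,j}(i)$, with all sums taken modulo $2$. The clause set $\mathcal C_{k,N}$ consists of:

- the equation $E_1(0)=1$;
- for $0\le v\le N$, the *vertex equation*
$$E_1(v)+E_1(v+1)+\sum_{b\in\Sigma}\Big(E_b(v)+\sum_{c=0}^{b-1}E_b(bv+c)\Big)=0;$$
- the clause $\vdash R(N+1)$;
- for $0\le i\le(N+1)\max\Sigma$, the clause $R(i)\vdash R(i+1)$ and all clauses $R(i),P_{b,j}(i)\vdash$.

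An equation with $t$ atom occurrences stands for the $2^{t-1}$ clauses that exclude the tuples of values with the wrong parity.

These are instances of finitely many clause schemata, taken once, or over $0,\dots,n$, or over $0,\dots,(n+1)\max\Sigma$. Thus $\mathcal C_{k,N}=|T_k{\downarrow}N|$ for an additive term $\Sigma$-schema $T_k$.

The set is unsatisfiable. Indeed, the vertex equations add up to

$$E_1(0)+E_1(N+1)+\sum_{b\in\Sigma}\ \sum_{i=N+1}^{bN+b-1}E_b(i)=0.$$

The first term is $1$, and the clauses containing $R$ force all the others to be $0$.

**Definition 8** (Semantic refutation). A *semantic refutation* of a clause set $\mathcal C$ is a sequence of clauses ending with $\vdash$. Each clause must be entailed by at most two earlier clauses together with at most one member of $\mathcal C$.

This includes resolution, with or without weakening.

**Lemma 3.** For $N\ge3$, every semantic refutation of $\mathcal C_{k,N}$ has length at least $(4/3)^{k\partial(N)}$.

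*Proof.* Group the $2k$ atoms $P_{b,j}(i)$ of each edge $e_{b,i}$ into $k$ pairs. Define a random partial assignment $\rho$ as follows.

- $R(i)$ is true exactly when $i>N$.
- $P_{1,1}(0)$ is true. All other $P_{b,j}(i)$ with $i=0$ or $i>N$ are false.
- Independently for each pair, one uniformly chosen member receives a uniformly chosen value. The other member *survives*.

This satisfies everything except possibly the vertex equations. The equation of $v$ now prescribes the parity of the surviving atoms on the edges at $v$. Every proper subset of these equations is satisfiable: a violated equation can be repaired by flipping one surviving atom on each edge of a path to an omitted vertex.

For a clause $C$, let $\nu(C)$ be the least size of a vertex set $U$ such that every extension of $\rho$ satisfying the equations of $U$ satisfies $C$. Then $\nu(\vdash)=M$, and $\nu\le1$ on $\mathcal C_{k,N}$. The value of $\nu$ on a consequence is at most the sum of its values on the premises.

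The first clause $C$ of the refutation with $\nu(C)>M/4$ therefore has $\nu(C)\le M/2+1\le3M/4$. Let $U$ attain $\nu(C)$. It is balanced.

Let $x$ be a surviving atom on an edge that leaves $U$ at $v\in U$. By minimality, some extension of $\rho$ satisfies the equations of $U\setminus\{v\}$ and falsifies $C$. It must violate the equation of $v$. After flipping $x$ it satisfies all equations of $U$, and hence $C$. So $x$ occurs in $C$.

Thus, for every $\rho$, some clause of the refutation meets at least $k\partial(N)$ pairs and has no literal made true by $\rho$. The latter holds because $\nu(C)>0$. For a fixed clause, each pair that it meets supplies a true literal with probability at least $1/4$, independently. So a fixed clause has both properties with probability at most $(3/4)^{k\partial(N)}$. The union bound finishes the proof. □

## 4.2 Proofs with Atomic Cuts

To obtain a sequent we end every clause with a tag, so that each partial disjunction identifies the clause it comes from.

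**Definition 9** (Parity sequent). Let $C_1,\dots,C_p$ be the clause schemata used in Definition 7, and let $Z_1,\dots,Z_p$ be new symbols. If $C_h$ has the literals $\ell_1,\dots,\ell_t$, put

$$H_h=\big(\ell_1\vee(\ell_2\vee\cdots\vee(\ell_t\vee Z_h(n))\cdots)\big)\wedge\neg Z_h(n).$$

Let $F_k$ be the conjunction of the $H_h$, each iterated over the same range as $C_h$. Then $S_k:=(F_k\vdash)$ is a valid sequent $\Sigma$-schema.

**Lemma 4.** A proof of $S_k{\downarrow}N$ with only atomic cuts yields a semantic refutation of $\mathcal C_{k,N}$ of at most the same length.

*Proof.* Delete the sequents not used in deriving the last one. By backward induction, succedents contain only atoms, and antecedents contain only atoms and subformulas of $F_k{\downarrow}N$.

A disjunction among these subformulas has the form $D_j=\ell_j\vee(\cdots\vee(\ell_t\vee Z_h(i)))$. It determines $h$, $i$ and $j$. Translate formulas as follows:

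- $D_j^*=\neg\ell_1\wedge\dots\wedge\neg\ell_{j-1}$, using the literals of $C_h{\downarrow}i$; in particular $D_1^*=\top$;
- conjunctions become $\top$;
- tag atoms become $\bot$, and their negations become $\top$;
- other literals are unchanged.

Translate $\Gamma\vdash\Delta$ as $\bigwedge\Gamma^*\supset\bigvee\Delta^*$. This is equivalent to a clause, possibly a tautological one. Initial sequents become tautologies, and the end-sequent becomes the empty clause.

Structural inferences, atomic cuts and $\neg{:}l$ remain sound. In $\wedge{:}l$, both the principal and the auxiliary formula become $\top$.

The only other possible inference is $\vee{:}l$ on some $D_j$. For $j<t$ it remains sound, because $D_j^*$ entails $\ell_j\vee D_{j+1}^*$. For $j=t$, the formula $D_t^*$ and the clause $C_h{\downarrow}i$ entail $\ell_t$. So the conclusion follows from the left premise and that clause. □

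**Theorem 4** (Lower bound). There are $c>0$ and $N_0$, depending only on $\Sigma$, such that the following holds for all $k\ge1$ and $N\ge N_0$. Every resolution refutation of $|T_k{\downarrow}N|$, and every proof of $S_k{\downarrow}N$ with only atomic cuts, has length at least $2^{ckW(N)}$.

*Proof.* Combine Theorem 1 with Lemmas 3 and 4. □

# Chapter 5. Growth of the Profile

By Theorems 2–4, the worst-case length is $2^{\Theta(W(N))}$. In this chapter we estimate the profile with classical tools of Diophantine approximation.

We use the following observation, for $\kappa\ge1$:

$$d(q)=\Omega(q^{1-\kappa})\text{ for all }q\ge1\quad\Longrightarrow\quad W(N)=\Omega(N^{1/\kappa}).\tag{5.1}$$

To see it, use the first term of Definition 5 when $q\ge N^{1/\kappa}$, and the second term otherwise.

## 5.1 Two Independent Slopes

The *irrationality exponent* $\mu(\theta)$ of an irrational number $\theta$ is the supremum of the $\kappa$ such that $\|q\theta\|\le q^{1-\kappa}$ for infinitely many $q$. If $a,b\ge2$ are multiplicatively independent integers, then $\mu(\log_ab)$ is finite. This follows from the Baker–Feldman bound for linear forms in logarithms [Bak75, Theorem 3.1].

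**Proposition 2.**

1. If $\Sigma$ has rank $1$, then $W(N)=\Theta(\ln N)$.
2. If $\Sigma$ has rank at least $2$, then $W(N)=\Omega(N^\varepsilon)$ for some $\varepsilon>0$. Moreover $W(N)\ge\frac13\sqrt{N\ln N}$ for infinitely many $N$.
3. If $\Sigma=\{a,b\}$ has rank $2$, then
$$\liminf_{N\to\infty}\frac{\ln W(N)}{\ln N}=\frac1{\mu(\log_ab)}.$$
In this case $W(N)=\Theta(\sqrt{N\ln N})$ if and only if $\log_ab$ has bounded partial quotients.

*Proof.* (1) follows from Proposition 1 and $W(N)\ge\ln N$.

(2) Some $\theta=\theta_b$ is irrational. The first claim follows from (5.1) with any $\kappa>\mu(\theta)$.

Let $Q$ be a large denominator of a convergent of $\theta$. By the best approximation property, $\|q\theta\|>1/(2Q)$ for $1\le q<Q$. Choose $N$ with $Q^2\le N/\ln N\le2Q^2$. Then

$$W(N)\ge\min\Big\{Q\ln N,\frac N{2Q}\Big\}\ge\frac{Q\ln N}2\ge\frac13\sqrt{N\ln N}.$$

(3) Now $d(q)=\|q\theta\|$. By (5.1), the lower limit is at least $1/\mu(\theta)$. If $1<\kappa<\mu(\theta)$, infinitely many $q$ satisfy $d(q)\le q^{1-\kappa}$. For $N=\lceil q^\kappa\rceil$ they give $W(N)=O(N^{1/\kappa}\ln N)$. This proves the formula.

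The partial quotients are bounded exactly when $\inf_q q\,d(q)>0$. In that case $q\ln N+Nd(q)\ge2\sqrt{q\,d(q)\,N\ln N}$ gives the lower bound, and Proposition 1 gives the upper bound.

Otherwise take $q$ with $\eta=q\,d(q)$ arbitrarily small, and choose $N$ with $q/d(q)\le N/\ln N\le2q/d(q)$. Then $W(N)\le3q\ln N\le3\sqrt\eta\,\sqrt{N\ln N}$. □

**Corollary 1** (Dichotomy). If the members of $\Sigma$ are powers of one integer, then the instances of every valid sequent $\Sigma$-schema have cut-free proofs of polynomial length. No single degree suffices for all these schemata. For every other $\Sigma$, some valid sequent $\Sigma$-schema needs length $2^{\Omega(N^\varepsilon)}$ for some $\varepsilon>0$, even with atomic cuts.

*Proof.* The first case is that of rank $1$. Apply Proposition 2 and Theorems 2 and 4. In rank $1$, the lower bound for $S_k$ is at least $N^{ck\ln2}$. □

## 5.2 Many Slopes

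We now show that the saving in Proposition 1 must tend to zero as the rank grows. The next lemma is of a known kind; see Baker [Bak64] and Rhin and Toffin [RT86]. We include a proof by their method of Padé approximation.

**Lemma 5.** Let $\ell\ge2$ be an integer and $\tau>\ell$. For every sufficiently large integer $a$ there is $c>0$ with the following property. For all integers $h_1,\dots,h_\ell$ with $H=\max|h_j|\ge1$, the number

$$\Lambda=\sum_{j=1}^\ell h_j\ln\frac{a+j}{a+j-1}$$

satisfies $|\Lambda|\ge cH^{-\tau}$.

*Proof.* Let $w(x)=h_j$ on $(j-1,j)$, so that $\Lambda=\int_0^\ell w(x)(a+x)^{-1}dx$. Put $\Pi(x)=\prod_{j=0}^\ell(x-j)$.

Given $m\ge1$, choose $p(x)=\pm\prod_{j\in J}(x-j)$, with $J\subseteq\{1,\dots,\ell-1\}$, such that $wp\Pi^m\ge0$. This is possible because such polynomials realize all sign patterns on the $\ell$ intervals. The polynomial $Q=(p\Pi^m)^{(m)}/m!$ has integer coefficients and degree less than $\ell m+\ell$. Integrating by parts $m$ times on each interval gives

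$$I:=\int_0^\ell\frac{wQ}{a+x}\,dx=\int_0^\ell\frac{wp\Pi^m}{(a+x)^{m+1}}\,dx.$$

Let $D=\operatorname{lcm}(1,\dots,\ell m+\ell)$. Since $(Q(x)-Q(-a))/(x+a)\in\mathbb Z[x]$, the number $DI-DQ(-a)\Lambda$ is an integer.

There is $K>1$, depending only on $\ell$, such that for $a\ge\ell$

$$HK^{-m}a^{-m-1}\le I\le HK^ma^{-m-1},\qquad|Q(-a)|\le K^ma^{\ell m+\ell},\qquad D\le K^m.$$

The lower bound on $I$ comes from the middle half of an interval with $|h_j|=H$. The bound on $D$ is Chebyshev's.

Let $a>K^2$, and take the least $m$ with $(a/K^2)^m\ge2H$. Then $0<DI\le1/2$, and so $|Q(-a)\Lambda|\ge I$. Therefore

$$|\Lambda|\ge Ha^{-\ell-1}(K^2a^{\ell+1})^{-m}\ge cH^{1-\lambda},\qquad\lambda=\frac{\ln(K^2a^{\ell+1})}{\ln(a/K^2)}.$$

Finally, $\lambda\to\ell+1$ as $a\to\infty$. □

**Proposition 3.** Let $r\ge3$ and $\varepsilon>0$. For every sufficiently large $a$, the set $\Sigma=\{a,a+1,\dots,a+r-1\}$ satisfies $W(N)=\Omega(N^{1-2/r-\varepsilon})$.

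*Proof.* Put $\ell=r-1$, and take $\tau>\ell$ and $a$ as in Lemma 5. Given $q\ge1$, let $p_j$ be an integer nearest to $q(\theta_{a+j}-\theta_{a+j-1})$. The error is at most $2d(q)$, and $0\le p_j\le q$.

Put $H=\lceil(\ell q)^{1/(\ell-1)}\rceil$. Then $(H+1)^\ell>\ell qH+1$. By the pigeonhole principle, there are integers $h_j$, not all zero, with $|h_j|\le H$ and $\sum h_jp_j=0$. Hence

$$\frac{q|\Lambda|}{\ln a}\le2\ell H\,d(q).$$

Lemma 5 gives $d(q)=\Omega(qH^{-\tau-1})=\Omega(q^{1-\kappa})$, where $\kappa=(\tau+1)/(\ell-1)$. Apply (5.1), and note that $1/\kappa\to1-2/r$ as $\tau\to\ell$. □

**Corollary 2.** For every valid sequent schema there is $\varepsilon>0$ such that its instances have cut-free proofs of length $2^{O(N^{1-\varepsilon})}$. No single $\varepsilon$ works for all valid schemata, even with atomic cuts.

*Proof.* Use Theorem 2 with Proposition 1, and Theorem 4 with Proposition 3. □

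# Chapter 6. Example

We compare the slopes $\{2,4\}$ with the slopes $\{2,3\}$.

For $\{2,4\}$ we have $d(1)=0$, so $W(N)=\ln N$. The search of Chapter 3 orders the indices by the fractional part of $\log_2(m+1)$, and produces proofs of polynomial length.

For $\{2,3\}$ the best $q$ changes with $N$. It is always the denominator of a convergent of $\log_23$, such as $19/12$, $84/53$ or $1054/665$.

| $N$ | best $q$ | $d(q)$, rounded | $W(N)$, rounded |
|---|---|---|---|
| $10^5$ | $53$ | $3.0\cdot10^{-3}$ | $911$ |
| $10^8$ | $665$ | $6.3\cdot10^{-5}$ | $18\,500$ |

Let $L(N)$ be the least length of a cut-free proof of the parity sequent $S_1{\downarrow}N$ for $\Sigma=\{2,3\}$. Theorems 2 and 4 give $\ln L(N)=\Theta(W(N))$. By Propositions 1 and 2,

$$\limsup_{N\to\infty}\frac{\ln\ln L(N)}{\ln N}=\frac12,\qquad\liminf_{N\to\infty}\frac{\ln\ln L(N)}{\ln N}=\frac1{\mu(\log_23)}.$$

The same holds if atomic cuts are allowed. In particular, the limit exists if and only if $\log_23$ has irrationality exponent $2$.

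A recent preprint [CC26] gives $\mu(\log a/\log b)\le[\mathbb Q(a,b):\mathbb Q]+2$ for multiplicatively independent positive real algebraic numbers $a,b$. With that result, the lower limit lies in $[1/3,1/2]$. None of our theorems depends on it.

# Chapter 7. Conclusion

We asked what the slopes of a propositional schema cost. In the worst case, the instances of a valid sequent $\Sigma$-schema have shortest proofs of length $2^{\Theta(W_\Sigma(N))}$, both without cuts and with atomic cuts. The same holds for resolution refutations of additive term schemata. In these settings, the $2^{\Theta(N)}$ steps of a refutation through a top clause set are never necessary. The size of the saving is governed by simultaneous rational approximation to the logarithms of the slopes.

### Further work

For rank $r\ge3$, we have not shown that any set of slopes attains the exponent $1-1/r$. By Theorems 2 and 4, this is now a purely Diophantine question.

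The proofs of Chapter 3 depend on an integer $q$ that varies with $N$ when the rank is at least $2$. It would be useful to have a schematic formalism that can describe them, and so to obtain a version of Ceres whose output meets the bound of Theorem 2.
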